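\documentclass{amsart}
\usepackage{amsmath,amssymb,geometry}
\newcommand{\RR}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\CK}{\mathcal C_K}
\newcommand{\dd}{\mathfrak d}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Speed Limit for an Octopus Tentacle with Bounded Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove lower bounds for the dynamic control of the frictionless tentacle model of Cacace, Lai and Loreti. They hold for regular solutions whose curvature stays below an arbitrary fixed threshold, when the mass density does not increase towards the tip. We first show that the mean kinetic energy, away from the ends of the time interval, is bounded independently of the control and of the initial data. We then prove that, starting at rest from the extended position, no point moves by more than $Ct$ in time $t$. Hence a target at distance $d\le2$ from the tip costs at least $cd^3/\tau$, where $\tau$ is the penalty parameter. Finally, when the proximal half of the tentacle is actuated, we construct exact solutions which attain these orders for nearby targets on the axis and small $\tau$, and others whose instantaneous kinetic energy is arbitrarily large.
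\end{abstract}
\maketitle

\section{Introduction}
An octopus tentacle carries muscles along its entire length, and one would like to know how quickly such a structure can be moved. Cacace, Lai and Loreti \cite{CLL} model it as an inextensible planar curve whose curvature is both controlled and constrained. For the problem of bringing the tip to a target and stopping there, they derive first order conditions, and they find numerically that a time dependent control performs much better than the optimal static one. Here we ask how far such improvements can go. The question is not settled by the usual arguments: bending waves have unbounded speed, and the power supplied by a bounded control has no a priori bound. We show that a bound on the curvature, however large, nevertheless imposes a speed limit.

We identify $\RR^2$ with $\mathbb C$, rotated so that the extended tentacle is $q(s)=s$. On $(0,1)\times(0,T)$ the model reads
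\begin{equation}\label{sys}
\left\{\begin{array}{l}
\rho q_{tt}=(\sigma q_s-Hq_{ss}^\bot)_s-(Gq_{ss}+Hq_s^\bot)_{ss},\qquad |q_s|=1,\\
q=0,\ q_s=1\ \text{ at } s=0,\qquad q_{ss}=q_{sss}=0,\ \sigma=0\ \text{ at } s=1,\\
q=q^0,\ q_t=v^0\ \text{ at } t=0.
\end{array}\right.
\end{equation}
Here $q^\bot=-iq$, $\kappa$ is the signed curvature, $G=\varepsilon+\nu(\kappa^2-\omega^2)_+$, $H=\mu(\omega u-\kappa)$, and the control satisfies $|u|\le1$. The cost of a target $q^*$ is
$$
\mathcal J=\frac12\int_0^T\!\!\int_0^1u^2\,ds\,dt+\frac1{2\tau}\int_0^T|q(1,t)-q^*|^2dt+\frac12\int_0^1\rho|q_t(s,T)|^2ds .
$$
Throughout, $\rho,\varepsilon,\omega>0$ and $\nu,\mu\ge0$ are smooth on $[0,1]$, with $\mu(1)=\mu_s(1)=0$ and $\rho_s\le0$, as in \cite{CLL}. Given $K>0$, we call a solution \emph{$K$-admissible} if it is regular, in the sense of Section \ref{Sec:Model}, and $|q_{ss}|\le K$. The curvature constraint $|q_{ss}|\le\omega$ of \cite{CLL} is covered by $K=\max\omega$. With positive constants depending only on $K$ and on the coefficients, we prove the following.
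\begin{enumerate}
\item[-] Every $K$-admissible solution, whatever its control and its initial data, satisfies
$$\int_r^{T-r}\!\!\int_0^1\rho|q_t|^2\,ds\,dt\le C\Big(T+\frac1r\Big),\qquad 0<r<T/2$$
(Proposition \ref{energy}). In particular, the time needed to pass between two distinct rest configurations has a positive lower bound.
\item[-] If moreover $q^0(s)=s$ and $v^0=0$, then for $d=|q^*-1|\le2$ and $T_1=\min\{1,T\}$
$$|q(s,t)-s|\le C\,t/T_1,\qquad \mathcal J\ge c\,T_1\,d^3/\tau,$$
and coming to rest with the tip at $q^*$ takes a time at least $cd$ (Proposition \ref{speed}).
\item[-] If $\mu>0$ on $[0,\frac12]$, the orders $d$ and $d^3/\tau$ are attained for $q^*=1-d$, with $T$ fixed, $d$ small and $\tau\le d^3$. Furthermore the time integral in the first estimate is indispensable: arbitrarily small controls and curvatures can produce arbitrarily large kinetic energy at a given instant (Proposition \ref{examples}).
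\end{enumerate}
System \eqref{sys} only penalizes the curvature constraint, so $K$-admissibility is a hypothesis. For the penalized problem, our results say that a sequence of solutions beating these orders must have unbounded curvature. Our constants are not explicit, and we treat neither friction nor the discrete chain.

Two classical equations indicate where the difficulty lies.

\medskip
\noindent\emph{Linear beam}. For a cantilever $\rho y_{tt}=-m_{ss}$ with bounded moment $m$ and bounded $y_{ss}$, multiplication by $y$ bounds the mean kinetic energy at once. In \eqref{sys} this multiplier brings in the tension $\sigma$, which has no sign and is not controlled by the kinetic energy.

\medskip
\noindent\emph{Whip}. On the time scale of a very fast motion the moment becomes negligible, and one is formally left with $\rho q_{tt}=(\sigma q_s)_s$, studied in \cite{Preston}. A pinned whip can spin at any rate with zero curvature. We show that a clamped whip obtained in this way, with curvature bounded for all times, must be at rest. This has to be done for velocities which are merely square integrable.

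\medskip
Concerning earlier work, the papers \cite{CLL2,CLL3} extend \cite{CLL} to grasping and obstacles, and \cite{Wang} gives optimality conditions and simulations for a Cosserat arm, assuming controllability. Well-posedness of a truncated inextensible cantilever is studied in \cite{DW}. We are not aware of earlier bounds like ours for a controlled inextensible rod. The closest phenomenon we know is the waiting time caused by state or control constraints in parabolic equations \cite{LTZ,PZ,LM}.

Several of our tools are borrowed. The multiplier in Proposition \ref{liouville} is a dilation, as in the classical multiplier method \cite{Lions}, and the underlying balance law is that of the pseudomomentum of rods \cite{MD,SH}. We justify it by a commutator estimate of Friedrichs and DiPerna--Lions type \cite{DL}. The passage from a Liouville property to a universal bound follows the rescaling strategy of \cite{PQS}. Our examples use inverse dynamics, a standard device in robotics.

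In Section \ref{Sec:Model} we remove the tension from the equations. Section \ref{Sec:Energy} contains the bound on the mean kinetic energy, Section \ref{Sec:Lower} the lower bounds on time and cost, and Section \ref{Sec:Sharp} the examples.

\section{The tentacle model with bounded curvature}\label{Sec:Model}
In this section we isolate the only consequence of \eqref{sys} needed for the lower bounds, and we write it in a frame attached to the curve.

We set $f\cdot g=\mathrm{Re}(f\bar g)$, and we denote by $\HH$ the real Hilbert space $L^2((0,1);\mathbb C)$ with product $\langle f,g\rangle=\int\rho f\cdot g$ and norm $\|\cdot\|$. Integrals without a differential are taken in $s$, over $(0,1)$ unless limits are shown, and $\|\cdot\|_\infty$ is the supremum in $s$. Let $\CK$ be the set of curves $\int_0^se^{i\theta}$ with $\theta(0)=0$ and $|\theta_s|\le K$. It is compact in $C^1$. If $f$ is the difference of two such curves, or a component of this difference, the Gagliardo--Nirenberg inequalities give
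\begin{equation}\label{interp}
\|f\|_\infty\le C\|f\|^{4/5},\qquad \|f_s\|_\infty\le C\|f\|_\infty^{1/2}.
\end{equation}
For a moving curve we always write
$$q=x+iy,\qquad q_s=e^{i\theta},\qquad \kappa=\theta_s,\qquad v=q_t,\qquad V=\int_s^1\rho v .$$

\subsection{Elimination of the tension}
Let $m=G\kappa-H$ be the bending moment. Integrating \eqref{sys} from the free end, we get
\begin{equation}\label{force}
V_t=m_s\,iq_s-\big(\sigma+(m-H)\kappa\big)q_s,\qquad m(1,t)=0 .
\end{equation}
A solution is \emph{regular} if $v,v_s$ are continuous, $v_t$ is bounded, $m$ is Lipschitz in $s$, and \eqref{force} holds almost everywhere. This includes classical solutions, and no bound on these norms will enter our constants.

More generally, a \emph{$(K,M)$-motion} on a time interval is a map $t\mapsto q(t)\in\CK$, with $v,v_s$ continuous and $v_t$ locally bounded, such that for some function $m$
\begin{equation}\label{motion}
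V_t\cdot iq_s=m_s,\qquad m(1,t)=0,\qquad |m|\le M .
\end{equation}
A $K$-admissible solution is a $(K,M)$-motion with $M=\max\big(\varepsilon K+\nu K^3+\mu(K+\omega)\big)$. If $q$ is a $(K,M)$-motion, then $q(s,\lambda t)$ is a $(K,\lambda^2M)$-motion. If $v=0$ at an endpoint of the time interval, the motion can be prolonged beyond it as a constant, with $m=0$.

\subsection{Equations in the moving frame}
Write $v=(\xi+iw)q_s$ and $V=(a+ib)q_s$ with real components, and put $F=V\cdot iv=b\xi-aw$. From $v_s=i\theta_tq_s$ and $V_s=-\rho v$ we obtain
\begin{equation}\label{frame}
\theta_t=w_s+\kappa\xi,\qquad \xi_s=\kappa w,\qquad a_s=\kappa b-\rho\xi,\qquad b_s=-\kappa a-\rho w .
\end{equation}
Since $b=V\cdot iq_s$ and $V_s\cdot iv=0$, equation \eqref{motion} becomes
\begin{equation}\label{bt}
b_t=(m+F)_s .
\end{equation}
The conditions $v(0,t)=V(1,t)=0$ give
\begin{equation}\label{sup}
|a|+|b|+|\xi|+|a_s|\le C\|v\| .
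\end{equation}
Finally, let $\phi$ be real, Lipschitz in $s$ and $C^1$ in $t$, and associate with it the field $X=\int_0^si\phi q_s$. Integrating by parts, $\langle v_t,X\rangle=\int\phi\, V_t\cdot iq_s$, so that
\begin{equation}\label{mult}
\frac d{dt}\langle v,X\rangle=\langle v,X_t\rangle+\int m_s\phi,\qquad
\Big|\int m_s\phi\Big|\le M\Big(|\phi(0)|+\int|\phi_s|\Big).
\end{equation}

\section{A bound on the mean kinetic energy}\label{Sec:Energy}
We first construct a multiplier near an arbitrary configuration. We use it to show that fast motions, suitably slowed down, converge strongly. We then prove that their limit is at rest, and we deduce the energy bound.

\subsection{A local virial inequality}
\begin{proposition}\label{virial}
For every $p\in\CK$ there is a symmetric operator $S$ on $\HH$, with $I\le S\le2I$, having the following property. For each $\beta\in(0,\frac14]$ there are $\delta,C_1>0$, depending also on $p$ and $\beta$, such that
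$$
(1-2\beta)\int\eta^2\langle v,Sv\rangle\,dt\le\frac12\int(\eta^2)''\langle z,Sz\rangle\,dt+\beta\int\eta'^2\|z\|^2dt+C_1M\int\eta^2dt
$$
whenever $q$ is a $(K,M)$-motion, $\eta(t)$ is smooth with compact support in the interior of its time interval, and $z=q-p$ satisfies $\|z\|\le\delta$ on this support.
\end{proposition}
\begin{proof}
Let $P$ be the orthogonal projection onto the closure of $\{\int_0^si\phi p_s:\phi\text{ real and smooth}\}$. Choose an orthonormal basis $E_j=\int_0^si\phi_jp_s$ of this closure, with smooth $\phi_j$, and let $P_n$ be the projection onto the span of $E_1,\dots,E_n$. We take $S=2I-P$.

Write $q_s=e^{i\psi}p_s$ with $\psi(0)=0$. Then $|\psi_s|\le2K$, and by \eqref{interp} $\|\psi\|_\infty$ tends to zero with $\delta$. Define $Y=\int_0^si\tan(\psi/2)z_s$. Since $z_s=i\tan(\psi/2)(q_s+p_s)$, we have
$$(z+Y)_s=2i\tan(\psi/2)\,q_s,\qquad (z-Y)_s=2i\tan(\psi/2)\,p_s .$$
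The second identity gives $(I-P)Y=(I-P)z$. By the first one, the field associated with $\phi=2\tan(\psi/2)-\sum_{j\le n}\langle Y,E_j\rangle\phi_j$ is therefore
$$X=Sz+R,\qquad R=(P-P_n)Y-\sum_{j\le n}\langle Y,E_j\rangle\int_0^si\phi_jz_s .$$

We claim that $n$ and $\delta$ can be chosen so that $\|R\|\le\beta\|z\|$ and $\|R_t\|\le\beta\|v\|$. Differentiating $Y_s=(e^{i\psi}-1)^2(e^{i\psi}+1)^{-1}p_s$, we find $Y_{st}=\big(1-4(1+e^{i\psi})^{-2}\big)v_s$. Thus $Y$ and $Y_t$ both have the form
$$\int_0^sg(\psi)f_s=g(\psi)f-\int_0^sg'(\psi)\psi_sf,\qquad g(0)=0,$$
with $g$ smooth on $[-1,1]$, and $f=z$ or $f=v$ respectively. The first term on the right has norm at most $C\|\psi\|_\infty\|f\|$. The second has $H^1$ norm at most $C\|f\|$. Bounded subsets of $H^1$ are precompact in $\HH$, so $P-P_n\to0$ uniformly on them. For $n$ large and $\delta$ small we thus have $\|(P-P_n)Y\|\le\frac\beta2\|z\|$ and $\|(P-P_n)Y_t\|\le\frac\beta2\|v\|$. After an integration by parts, the sum in $R$ and its time derivative have norms at most $C_n\|z\|^2$ and $C_n\|z\|\|v\|$. Reducing $\delta$ proves the claim.

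Now multiply \eqref{mult} by $\eta^2$ and integrate in time. The Lipschitz norm of $\phi$ is bounded, $\langle v,Sz\rangle=\frac12\langle z,Sz\rangle'$, and $2|\eta\eta'|\|v\|\|R\|\le\beta\eta^2\|v\|^2+\beta\eta'^2\|z\|^2$. The inequality follows.
\end{proof}

\subsection{The limit of vanishing moments}
\begin{proposition}\label{compact}
Let $q_n$ be $(K,M_n)$-motions on intervals exhausting $\RR$. Assume that $M_n\to0$ and that $v_n$ is bounded in $L^2_{loc}(\RR;\HH)$. Then, along a subsequence, $q_n\to q$ and $\theta_n\to\theta$ locally uniformly, and $v_n\to v=q_t$ strongly in $L^2_{loc}(\RR;\HH)$.
\end{proposition}
\begin{proof}
The Arzel\`a--Ascoli theorem and \eqref{interp} give the locally uniform convergence, with $q(t)\in\CK$. We may assume that $v_n\rightharpoonup v$, and that $\|v_n-v\|^2dt$ converges weakly to a measure $\dd$. We must show that $\dd=0$.

Fix $t_0$ and $\beta$, and let $I_r=(t_0-r,t_0+r)$. Take $\eta(t)=\eta_0((t-t_0)/r)$, where $\eta_0\in C_c^\infty(-1,1)$ equals $1$ on $[-\frac12,\frac12]$. For small $r$ and large $n$, Proposition \ref{virial} applies to $q_n$ with $p=q(t_0)$. In the limit, with $z=q-q(t_0)$,
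\begin{equation}\label{defect}
(1-2\beta)\Big(\int\eta^2d\dd+\int\eta^2\langle v,Sv\rangle\,dt\Big)\le\frac12\int(\eta^2)''\langle z,Sz\rangle\,dt+\beta\int\eta'^2\|z\|^2dt .
\end{equation}
On $I_r$ we have $\|z\|^2\le r\int_{I_r}\|v\|^2dt$. Hence $\dd(I_{r/2})\le C\int_{I_r}\|v\|^2dt$ for all small $r$.

If $\dd$ had a singular part, the differentiation theorem for measures would give a point $t_0$ with $\dd(I_r)/\int_{I_r}(1+\|v\|^2)dt\to\infty$. There $\dd(I_{r/2})\le\frac14\dd(I_r)$ for all small $r$, so $\dd(I_r)=O(r^2)$, a contradiction. Thus $\dd=f\,dt$ with $f\ge0$ locally integrable.

Let $t_0$ be a Lebesgue point of $f$ and, in the $L^2$ sense, of $v$. Then $z=(t-t_0)v(t_0)+o(r)$ on $I_r$, while $\frac12\int(\eta^2)''(t-t_0)^2dt=\int\eta^2dt$. Dividing \eqref{defect} by $\int\eta^2dt$ and letting $r\to0$, we get at $t_0$
$$(1-2\beta)\big(f+\langle v,Sv\rangle\big)\le\langle v,Sv\rangle+C\beta\|v\|^2 .$$
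Since $\beta$ is arbitrary, $f(t_0)=0$.
\end{proof}

\subsection{A Liouville property}
\begin{proposition}\label{liouville}
The limit in Proposition \ref{compact} satisfies, in the sense of distributions,
\begin{equation}\label{dilation}
\frac d{dt}\int(1-s)\,b\kappa=\frac12\int\big(3\rho-(1-s)\rho_s\big)|v|^2 .
\end{equation}
Consequently $v=0$.
\end{proposition}
\begin{proof}
The curvatures converge weakly-$*$ in $L^\infty$, while $\xi,w,a,b$ converge strongly in $L^2_{loc}$. Hence \eqref{frame}, \eqref{bt} and \eqref{sup} hold for the limit, with $m=0$. Each $q_n$ satisfies $\frac d{dt}\int b\theta=\|v\|^2-\int(m+F)\kappa$, so the limit satisfies
\begin{equation}\label{btheta}
\frac d{dt}\int b\theta=\|v\|^2-\int F\kappa .
\end{equation}

\emph{Step 1: the anchor point.} We show that
\begin{equation}\label{layer}
e_r(t):=\frac1r\int_0^r|v|^2\longrightarrow0\quad\text{in }L^1_{loc}(\RR)\text{ as }r\to0 .
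\end{equation}
Let $g=\zeta(s/r)^4$, where $\zeta$ is a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Consider first a motion $q_n$, omitting the index. On $[0,2r]$ we have $|y|\le Cr^2$, $|\theta|\le Cr$, $|(gy)_s|\le Cr\sqrt g$ and $|(gy)_{ss}|\le C\sqrt g$. For small $r$ we take $\phi=(gy)_s/\cos\theta$, extended by zero. Its field is
$$X=igy-Z,\qquad Z=\int_0^s(gy)_s\tan\theta,\qquad |X|+|Z|\le Cr^2 .$$
Using $(\tan\theta)_t=y_{st}/\cos^3\theta$ and integrating by parts,
$$Z_t=\Big(g\tan\theta+\frac{(gy)_s}{\cos^3\theta}\Big)y_t-\int_0^s\Big(g(\tan\theta)_s+\Big(\frac{(gy)_s}{\cos^3\theta}\Big)_s\Big)y_t ,$$
so that $\|Z_t\|\le C\sqrt r\,\|\sqrt g\,y_t\|$.

Fix $\eta\in C_c^\infty(\RR)$, integrate \eqref{mult} against $\eta^2/r$, and let $n\to\infty$. For the limit, $N_r^2:=r^{-1}\int\eta^2\|\sqrt g\,y_t\|^2dt$ satisfies
$$N_r^2=O(r)+\int\langle\eta x_t,\eta Z_t/r\rangle\,dt,\qquad \|\eta Z_t/r\|_{L^2(\RR;\HH)}\le CN_r .$$
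Hence $N_r$ is bounded as $r\to0$, and so is $\eta Z_t/r$ in $L^2(\RR;\HH)$. Since $Z/r\to0$ uniformly, $\eta Z_t/r$ tends weakly to zero, and therefore $N_r\to0$. Finally, $x_t=-y_t\tan\theta+\int_0^s(\tan\theta)_sy_t$ gives $\int_0^rx_t^2\le Cr^2\int_0^ry_t^2$ for $q_n$, hence for $q$. This proves \eqref{layer}.

\emph{Step 2: the interior.} We show that, for $h\in C_c^\infty(0,1)$,
\begin{equation}\label{pseudo}
\frac d{dt}\int b(h\theta)_s+\int F(h_s\theta)_s=-\frac12\int(h\rho)_s|v|^2 .
\end{equation}
Let $f^\lambda$ denote convolution in $s$ with an even mollifier $j_\lambda$. If $k$ has compact support in $(0,1)$, then as $\lambda\to0$
\begin{equation}\label{comm}
\int k\,(fg^\lambda_s+f^\lambda_sg)=\iint\big(k(s)-k(s')\big)j_\lambda'(s-s')f(s)g(s')\,ds\,ds'\longrightarrow-\int k_sfg ,
\end{equation}
provided that $f\in L^2$ and that $(k_s,g)$ lies in $L^\infty\times L^2$ or in $L^2\times L^\infty$. Indeed, by H\"older's inequality the double integral is bounded by a constant times the product of the three norms. So it suffices to consider smooth $f$, for which we integrate by parts.

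Test \eqref{bt} with $(h\theta^\lambda)_s$. This is allowed, because $\theta^\lambda_t=w^\lambda_s+(\kappa\xi)^\lambda$ is smooth in $s$ and locally square integrable in $t$. Using the formula for $b_s$ in \eqref{frame},
\begin{align*}
\frac d{dt}\int b(h\theta^\lambda)_s+\int F(h_s\theta^\lambda)_s={}&\int h\rho\,ww^\lambda_s+\int\Big(ha(\kappa w^\lambda_s+\kappa^\lambda_sw)+h_sa\kappa^\lambda w\Big)\\
&+\int h\Big((b\xi)_s\kappa^\lambda-b_s(\kappa\xi)^\lambda\Big).
\end{align*}
The three integrals on the right are bounded by $C_h\|v\|^2$. By \eqref{comm}, for almost every $t$ they tend to
$$-\frac12\int(h\rho)_sw^2,\qquad-\int ha_s\kappa w,\qquad\int hb\kappa\,\xi_s .$$
By \eqref{frame} the last two add up to $\int h\rho\,\xi\xi_s=-\frac12\int(h\rho)_s\xi^2$. Dominated convergence gives \eqref{pseudo}.

\emph{Step 3: removal of the cutoff.} Take $h=(1-s)\chi_r$, where $\chi_r\in C^\infty_c(0,1)$ equals $1$ on $[r,1-r]$ and $|\chi_r^{(j)}|\le Cr^{-j}$ for $j\le2$. Since $|\theta|\le Ks$, the functions $(h\theta)_s$ are uniformly bounded and $|(h_s\theta)_s|\le C/r$. Moreover $(h\rho)_s$ is $O(1/r)$ on $(0,r)$ and $O(1)$ elsewhere.

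Recall that $|F|\le|V||v|$. The interval $(0,r)$ contributes at most $C(e_r+\|v\|\sqrt{e_r})$ to the last two integrals in \eqref{pseudo}. On $(1-r,1)$ we have $|V|\le C\int_{1-r}^1|v|$, so this interval contributes at most $C\int_{1-r}^1|v|^2$. Both quantities vanish in $L^1_{loc}(\RR)$ as $r\to0$. Therefore
$$\frac d{dt}\int b\big((1-s)\kappa-\theta\big)-\int F\kappa=\frac12\int\big(\rho-(1-s)\rho_s\big)|v|^2 ,$$
and adding \eqref{btheta} we obtain \eqref{dilation}.

Since $\rho_s\le0$, \eqref{dilation} and \eqref{sup} give $\int\eta^2\|v\|^2dt\le C\int|\eta\eta'|\|v\|dt$, hence $\int\eta^2\|v\|^2dt\le C\int\eta'^2dt$, for every $\eta\in C_c^\infty(\RR)$. Taking $\eta=\eta_0(t/r)$ with $r\to\infty$, we conclude that $v=0$.
\end{proof}

\subsection{The universal estimate}
We can now prove our first main result.
\begin{proposition}\label{energy}
There is a constant $C$, depending only on $K$ and $\rho$, such that every $(K,M)$-motion on $[0,T]$ satisfies
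$$\int_r^{T-r}\|v\|^2dt\le C\Big(MT+\frac1r\Big)\qquad\text{for }0<r<T/2 .$$
\end{proposition}
\begin{proof}
We claim that $\int_{-1}^1\|v\|^2dt\le C_0$ for all $(K,1)$-motions on $[-2,2]$. Otherwise this integral tends to infinity along a sequence $q_n$. Call a compact interval $J\subset(-2,2)$ \emph{fast} if $|J|\int_J\|v_n\|^2dt\ge1$, a property invariant under affine changes of time. Let $\delta_n$ be the infimum of the ratio $|J|/\mathrm{dist}(J,\{\pm2\})$ over fast intervals. It is positive, since $v_n$ is bounded. It tends to zero, since one of $k$ equal parts of $[-1,1]$ is fast as soon as the integral exceeds $k^2$.

Choose a fast $J_n$ with ratio at most $2\delta_n$, and change time so that $J_n$ becomes $[0,1]$. We obtain $(K,|J_n|^2)$-motions, with $|J_n|\to0$, on intervals whose endpoints are at distance at least $1/(2\delta_n)$ from $[0,1]$. Any fixed interval of length $\frac14$ has ratio less than $\delta_n$ for large $n$, so it is not fast. The new velocities are thus bounded in $L^2_{loc}(\RR;\HH)$. By Propositions \ref{compact} and \ref{liouville}, a subsequence tends strongly to zero. This is impossible, because $[0,1]$ is fast, and the claim follows.

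By scaling, a $(K,M)$-motion satisfies $\int_{t-\lambda}^{t+\lambda}\|v\|^2dt\le C_0/\lambda$ whenever $M\lambda^2\le1$ and $t$ is at distance at least $2\lambda$ from $\{0,T\}$. The times at distance at least $2M^{-1/2}$ are covered by at most $T\sqrt M$ such intervals, with $\lambda=M^{-1/2}$. For each $k\ge0$ with $2^kr\le2M^{-1/2}$, the times at distance between $2^kr$ and $2^{k+1}r$ are covered by boundedly many, with $\lambda=2^{k-1}r$. Summing these bounds completes the proof.
\end{proof}

\section{Lower bounds for the dynamic optimal control problem}\label{Sec:Lower}
Proposition \ref{energy} gives a H\"older bound on the displacement from any rest configuration. In this section we improve it to a linear bound for the extended configuration, and we deduce the estimates on time and cost.

\subsection{Small displacements from the extended position}
For a motion with $q(s,t)=s$ when $t\le0$, let $D(t)$ be the maximum of $|y|$ on $[0,1]\times[0,t]$. As long as $D(t)$ is small, \eqref{interp} and $x_s=\cos\theta$ give
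\begin{equation}\label{small}
|\theta|\le C\sqrt{D(t)},\qquad |q-s|\le CD(t)\qquad\text{on }[0,1]\times[0,t] .
\end{equation}
At the length scale $\sqrt D$, the function $y$ nearly solves a linear wave equation whose coefficient is the derivative of an $L^2$ function of time. We prove a stable form of uniqueness for it, using band-limited test functions in the spirit of Holmgren's method.

\begin{proposition}\label{decay}
There is $\delta>0$, depending only on $K$ and $\rho$, with the following property. Let $q$ be a $(K,M)$-motion on $(-\infty,2]$ with $q(s,t)=s$ for $t\le0$. If $D(2)\le\delta$ and $M\le\delta D(2)^2$, then $D(1)\le D(2)/4$.
\end{proposition}
\begin{proof}
Write $D=D(2)$ and $\ell=\sqrt D$. Proposition \ref{virial} with $p(s)=s$, together with \eqref{small}, gives
\begin{equation}\label{v2}
\int_0^1\|v\|^2dt\le CD^2 .
\end{equation}
Suppose that $D(1)>D/4$. Since $|y_s|\le C\ell$, there are $t_0\in[0,1]$ and $s_0\in[c\ell,1-c\ell]$ with $|y(s_0,t_0)|\ge D/5$.

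Let $\Psi$ be a real even Schwartz function of integral one, whose Fourier transform $\int_\RR\Psi(s)e^{-iks}ds$ vanishes for $|k|\ge\frac12$. Its derivatives of all orders form a bounded set in the Schwartz space, as one sees on the Fourier side. For $r\le\ell$ and $j\ge0$, set
$$\psi_j(s)=\frac1r\Big(\Psi^{(2j)}\Big(\frac{s-s_0}r\Big)-\Psi^{(2j)}\Big(\frac{s+s_0}r\Big)\Big),\qquad U_j=\int y\psi_j,\qquad W_j=\int b\psi_j' .$$
Then, on $[0,1]$ and uniformly in $j$,
$$\psi_j(0)=0,\qquad\psi_j''=r^{-2}\psi_{j+1},\qquad|\psi_j|+r|\psi_j'|\le Cr^{-1}(1+|s-s_0|/r)^{-3}.$$
Also $|\int\psi_0-1|\le Cr/\ell$, whence $|U_0-y(s_0,\cdot)|\le CDr/\ell$. We fix the ratio $r/\ell$, independently of $\delta$, so small that
\begin{equation}\label{U0}
|U_0(t_0)|\ge D/10 .
\end{equation}
From now on $r$ is comparable to $\ell$, and all errors are uniform in $j$.

Put $\rho_0=\rho(s_0)$ and $a_0(t)=a(s_0,t)$. By \eqref{sup} and \eqref{small},
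$$|a-a_0|\le C|s-s_0|\|v\|,\quad |a_0|\le C(1-s_0)\|v\|,\quad |w-y_t|\le C\ell|v|,\quad|\kappa-y_{ss}|\le C\ell^2,$$
and we also have $\|(\ell+|s-s_0|)\psi_j\|\le C\ell^{1/2}$. Using \eqref{frame},
$$W_j=\int(\rho w+\kappa a)\psi_j=\rho_0U_j'+a_0\int y_{ss}\psi_j+O(\ell^{1/2}\|v\|).$$
Here $\int y_{ss}\psi_j=r^{-2}U_{j+1}+(y_s\psi_j-y\psi_j')|_{s=1}$, and the boundary term is $O(\ell/(1-s_0))$. With $\gamma=a_0/(\rho_0r^2)$ we therefore obtain
\begin{equation}\label{U}
U_j'=W_j/\rho_0-\gamma U_{j+1}+O(\ell^{1/2}\|v\|).
\end{equation}
Next, $aw$ vanishes at both ends and $\|(b\xi)_s\|\le C\|v\|^2$. So \eqref{bt} gives
\begin{align*}
W_j'&=\int m_s\psi_j'+\int(b\xi)_s\psi_j'+r^{-2}\int aw\,\psi_{j+1}\\
&=\rho_0\gamma U_{j+1}'+O(\ell^{-3/2}\|v\|^2+M\ell^{-2}).
\end{align*}
Inserting \eqref{U} and using $|\gamma|\le C\|v\|/\ell^2$, we get
\begin{equation}\label{W}
W_j'=\gamma W_{j+1}-\rho_0\gamma^2U_{j+2}+O(\ell^{-3/2}\|v\|^2+M\ell^{-2}).
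\end{equation}

By \eqref{v2}, $\int_0^1\gamma^2dt\le C$, and the error bounds in \eqref{U} and \eqref{W} have time integral at most $C(\ell^{1/2}D+M/D)\le C\delta^{1/4}D$. The function $N=\sup_j(|U_j|+|W_j|)$ is bounded on $[0,1]$ and vanishes at $0$. It satisfies
$$N(t)\le C\delta^{1/4}D+C\int_0^t(1+\gamma^2)N\,dt' .$$
Gronwall's lemma gives $N\le C\delta^{1/4}D$ on $[0,1]$, which contradicts \eqref{U0} for small $\delta$.
\end{proof}

\subsection{Minimal time and minimal cost}
The following is our second main result.
\begin{proposition}\label{speed}
Let $q$ be a $K$-admissible solution with $v^0=0$, and let $T_1=\min\{1,T\}$. Put $\alpha=1$ if $q^0(s)=s$, and $\alpha=2/5$ otherwise. With constants depending only on $K$ and on the coefficients:
\begin{enumerate}
\item[(a)] $\|q(t)-q^0\|_\infty\le C(t/T_1)^\alpha$ for $t\in[0,T]$;
\item[(b)] if $q_t(\cdot,T)=0$, then $T\ge c\,\|q(T)-q^0\|_\infty^{1/\alpha}$;
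\item[(c)] if $d=|q^*-q^0(1)|\le2$, then $\mathcal J\ge c\,T_1\,d^{\,2+1/\alpha}/\tau$.
\end{enumerate}
\end{proposition}
\begin{proof}
We prove (a) for $(K,M)$-motions starting at rest, with $M$ fixed. Rescaling time by $T_1$ does not increase $M$, so we may assume $T_1=1$. We prolong $q$ as a constant for $t\le0$. Since $|q-q^0|\le2$, only small times matter. Proposition \ref{energy} on $[-1,1]$ gives $\int_0^{1/2}\|v\|^2dt\le C$. Hence $\|q(t)-q^0\|\le C\sqrt t$, and \eqref{interp} yields (a) with exponent $2/5$.

Now let $q^0(s)=s$, and take $\delta$ as in Proposition \ref{decay}. By the bound just proved, $D(t_0)\le\delta$ for some $t_0\in(0,1]$ independent of the motion. For $0<t\le t_0/2$, rescaling time by $t$ gives a $(K,Mt^2)$-motion. So either $\delta D(2t)^2<Mt^2$ or $D(t)\le D(2t)/4$. In both cases
$$\frac{D(t)}t\le\max\Big\{\sqrt{M/\delta},\ \frac{D(2t)}{2t}\Big\}.$$
Iterating until the time falls in $(t_0/2,t_0]$, we get $D(t)\le Ct$. By \eqref{small} this is (a) with exponent $1$.

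For (b), prolong the motion as a constant after $T$ and apply (a) with $T_1=1$. For (c), note that by (a) the tip stays at distance at least $d/2$ from $q^*$ up to time $c\,T_1d^{1/\alpha}$.
\end{proof}

\section{Sharpness of the estimates}\label{Sec:Sharp}
In this section we assume that $\mu>0$ on $[0,\frac12]$, as is the case for the coefficient used in \cite{CLL}. We prescribe motions in which the proximal half wrinkles while the distal half slides along the axis, and we compute the controls which generate them.

\subsection{A family of exact solutions}
\begin{proposition}\label{inverse}
Let $\Phi(s,t)$ be real and smooth, vanishing for $s$ outside a compact subset of $(0,\frac12)$, and put $y=\Phi_{ss}/\rho$. Assume that at every time
$$\|y_{ss}\|_\infty+\|\Phi_{tt}\|_\infty+\|y\|_\infty\big(\|y_{st}\|_\infty^2+\|y_s\|_\infty\|y_{stt}\|_\infty\big)\le\Lambda .$$
If $\Lambda$ is below a positive constant depending only on $K$ and on the coefficients, then $q=\int_0^s\sqrt{1-y_s^2}+iy$ is a smooth $K$-admissible solution, with $|\kappa|\le\omega$, for a smooth control $u$. Moreover $|u|+|\kappa|\le C\Lambda$.
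\end{proposition}
\begin{proof}
We have $|y_s|\le\Lambda$ and $\kappa=y_{ss}/x_s$. For small $\Lambda$ this gives $|\kappa|\le2\Lambda\le\min\{K,\omega\}$, so that $G=\varepsilon$. Furthermore $V_t=A-i\Phi_{stt}$, with $A=\int_s^1\rho x_{tt}$. The moment required by \eqref{motion} is then
$$m=\int_s^1(Ay_s+\Phi_{stt}x_s)=-Ay-\Phi_{tt}x_s+\int_s^1(\rho x_{tt}y-\Phi_{tt}x_{ss}).$$
Since $\|x_{tt}\|_\infty\le C(\|y_{st}\|_\infty^2+\|y_s\|_\infty\|y_{stt}\|_\infty)$, we get $|m|\le C\Lambda$. Both $m$ and $\kappa$ vanish near $[\frac12,1]$. Set
$$u=\frac{(\varepsilon+\mu)\kappa-m}{\mu\omega}\quad\text{on }[0,\tfrac12],\qquad u=0\quad\text{on }[\tfrac12,1].$$
Then $m=G\kappa-H$ and $|u|\le C\Lambda\le1$. Finally, define $\sigma$ by the tangential component of \eqref{force}. It vanishes at $s=1$, and differentiating \eqref{force} gives the equation in \eqref{sys}. The remaining boundary conditions hold because $y=0$ near both ends.
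\end{proof}

\subsection{Fast retraction and concentration of energy}
\begin{proposition}\label{examples}
Let $K,T>0$, $q^0(s)=s$ and $v^0=0$.
\begin{enumerate}
\item[(a)] For every sufficiently small $d>0$ there is a smooth $K$-admissible solution, with $|\kappa|\le\omega$, which is at rest with the tip at $q^*=1-d$ for $t\ge Cd$. Its cost satisfies $\mathcal J\le T/2+Cd^3/\tau$.
\item[(b)] There are smooth $K$-admissible solutions $q_n$, back at rest in the extended position at time $T$, such that $u_n\to0$ and $\kappa_n\to0$ uniformly, while $\|v_n(T/2)\|\to\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix a nonzero $\chi\in C_c^\infty(0,\frac12)$. Given a smooth function $f$ and $\ell\in(0,1]$, let
$$\Phi_\ell=\ell^4f(t/\ell^2)\,\chi(s)\sin(s/\ell).$$
The corresponding $y_\ell$ satisfies $\|\partial_s^j\partial_t^ky_\ell\|_\infty\le C\ell^{2-j-2k}|f^{(k)}(t/\ell^2)|$ for $j,k\le2$.

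(a) Let $f$ be nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\Phi=\lambda\Phi_\ell$ we may take $\Lambda=C(\lambda+\lambda^3)$. So Proposition \ref{inverse} applies for a small $\lambda>0$ independent of $\ell$. For $t\ge\ell^2$ the tentacle is at rest, with the tip at $1-d(\ell)$, where
$$d(\ell)=\int\Big(1-\sqrt{1-y_s^2}\Big).$$
This function is continuous, and it is comparable to $\ell^2$ for small $\ell$. Hence every small $d$ is attained with $\ell^2\le Cd$. The tip is always within $d$ of the target, which gives the bound on $\mathcal J$.

(b) We shift time so that $T/2$ becomes $0$. Let $f$ be odd and supported in $[-1,1]$, with $f'(0)=1$, and take
$$\Phi=\lambda\sum_{j=1}^n\Phi_{\ell_j},\qquad \ell_j=2^{-n-j},\qquad\lambda=n^{-2/5}.$$
At a time $t\ne0$ only the terms with $\ell_j^2\ge|t|$ contribute. Since $f$ is odd, $|f|+|f''|\le C|t|/\ell_j^2$ at the point $t/\ell_j^2$. Summing over these terms, we find
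\begin{gather*}
\|y_{ss}\|_\infty+\|\Phi_{tt}\|_\infty\le C\lambda,\qquad \|y\|_\infty\le Cn\lambda|t|,\\
\|y_s\|_\infty\le C\lambda|t|^{1/2},\qquad\|y_{st}\|_\infty\le C\lambda|t|^{-1/2},\qquad\|y_{stt}\|_\infty\le C\lambda|t|^{-3/2}.
\end{gather*}
The hypothesis of Proposition \ref{inverse} therefore holds, by continuity also at $t=0$, with $\Lambda=C(\lambda+n\lambda^3)\le Cn^{-1/5}$. The tentacle is extended and at rest for $|t|\ge4^{-n}$. On the other hand,
$$y_t(s,0)=-\lambda\frac{\chi(s)}{\rho(s)}\sum_{j=1}^n\sin(s/\ell_j)+O(\lambda).$$
In the squared norm of the main term, each of the $n$ diagonal terms is at least $c\lambda^2$ for large $n$. Each cross term is $O(\lambda^22^{-n})$, by integration by parts. Hence $\|v(0)\|^2\ge cn\lambda^2=cn^{1/5}$, which tends to infinity.
\end{proof}

Propositions \ref{speed} and \ref{examples}(a) thus determine the optimal orders among $K$-admissible solutions starting at rest from the extended position. For $q^*=1-d$ with $d$ small, the infimum of the times needed to reach the target and stop is comparable to $d$. For fixed $T$ and $\tau\le d^3$, the infimum of $\mathcal J$ is comparable to $d^3/\tau$.

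\end{document}
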